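# Optimal Summaries and Near-Optimal Secure Aggregation for Federated Classification with a Margin in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Prakash et al. train a hyperbolic classifier in one round by securely aggregating the quantized convex hulls of each client's classes. We determine how far the disclosure and communication of such a scheme can be reduced for separable binary data. We assume that the dimension $d$ is fixed, the data lie in a ball of radius $R\ge3$, the margin $\gamma$ is known and below an absolute constant, and every client holds both classes. First, we show that in the Poincaré disc $\Theta(\gamma^{-1/2})$ points per client are necessary and sufficient in the worst case, whatever the radius. Hulls quantized to precision $\gamma$ can have $\Omega(e^R\gamma^{-1/2})$ extreme points. Second, we find the optimal number of points in every dimension, up to a constant factor and jointly in $R$ and $\gamma$. For $d=3$ it is $(e^R/\gamma)^{1/2}+\sqrt R/\gamma$. Third, we determine the cost of secure aggregation for any number $L$ of clients with aligned labels, up to a factor $O(\log^5(Le^R/\gamma))$. The first two results also hold under label switching.

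## 1 Introduction

Hyperbolic spaces represent hierarchical data with little distortion, and such data are often held by institutions that cannot pool them. Prakash et al. (2024) proposed a one-round federated classifier for this setting. Every client quantizes the convex hulls of its two classes, and the server recovers these hulls through secure aggregation. Their measure of privacy leakage is the number of extreme points revealed. Up to the cost of encoding a point, each client transmits this number times the number of clients.

This leaves two questions. Must a client reveal as many points as its hulls have? Must its message grow with the number of clients? We answer both for data that are separable with a known margin $\gamma$, when every client holds both classes. The dimension is fixed throughout, and the lower bounds assume $R\ge3$ and $\gamma$ below an absolute constant. Our contributions are as follows.

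- We replace the hulls by a summary that still guarantees zero training error at the server. In the disc it has at most $8+8/\sqrt\gamma$ points, for every radius and sample size.
- We prove that its size has the optimal order in every dimension. The lower bound also applies to the number of bits in arbitrary randomized messages.
- We show that the saving comes from holding both classes. At a fixed margin, such a client needs on the order of $e^{(d-2)R/2}$ points. A client that may lack a class needs $\Omega(e^{(d-1)R})$ bits.
- We characterize the cost of secure aggregation for aligned labels, up to powers of $\log(Le^R/\gamma)$. The factor $L$ is unavoidable for $L\le1/\gamma$, and it stops growing at $L=e^R/\gamma$. In the disc there is an intermediate range with growth $\sqrt L$.

## 2 Related Works

**Learning in Hyperbolic Spaces.** Cho et al. (2019), Weber et al. (2020) and Chien et al. (2021) study centralized large-margin classification. The closest work is Prakash et al. (2024), who bound the expected size of quantized hulls for uniform data in a disc of fixed radius. They give no lower bound on communication. Park & Vigneron (2026) obtain optimal coresets of size $\Theta(\epsilon^{-(d-1)/2})$ for hyperbolic farthest-point queries, independent of the radius in all dimensions. For our problem this independence holds only when $d=2$.

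**Distributed Classification.** Daumé III et al. (2012) prove a one-way lower bound for Euclidean halfplanes. We borrow their idea of storing a bit in a pair of nearby points. Further Euclidean bounds are due to Andoni et al. (2020) and Çekirge et al. (2025) for streaming SVMs, and to Braverman et al. (2021) for interactive protocols. Chen et al. (2023) show that secure frequency estimation has a per-client cost linear in the number of clients. Their server outputs a whole histogram, whereas ours outputs one hyperplane. Our reductions use the augmented indexing argument (Miltersen et al., 1998).

**Convex Approximation.** Adding a boundary point to its normal is the method of Dudley (1974) and Bronshteyn & Ivanov (1975). We combine it with a monotonicity relation between the height of a contact point and the curvature of its supporting hemisphere. Our protocol for many clients adapts the nearest-neighbor kernels of Chan (2006) and Yu et al. (2008), and uses subsampling as in Frahling et al. (2005).

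## 3 Margins in Hyperbolic Spaces

Fix $d\ge2$ and curvature $-1$. Constants in $O,\Omega,\Theta,\lesssim,\gtrsim,\asymp$ depend only on $d$. We use the upper half-space model, which is isometric to the Poincaré ball. A point is $x=(y,h)$ with $y\in\mathbb R^{d-1}$ and *height* $h>0$. Writing $|\cdot|$ for the Euclidean norm,
$$\cosh\operatorname{dist}(x,x')=1+\frac{|x-x'|^2}{2hh'}.\tag{1}$$
Horizontal translations and dilations are isometries, and $\ln h$ is $1$-Lipschitz.

A classifier is a closed hyperbolic half-space $U$. Let $s_U(x)$ be the signed distance from $x$ to $\partial U$, positive inside $U$. The *margin* of $U$ on a finite set of points $x$ with labels $\ell\in\{\pm1\}$ is the minimum of $\ell\,s_U(x)$.

The hyperplane $\partial U$ is either vertical or a hemisphere with center $c\in\mathbb R^{d-1}\times\{0\}$. For the *half-ball* $U=\{|x-c|\le\rho\}$,
$$\sinh s_U(x)=\frac{\rho^2-|x-c|^2}{2\rho h}.\tag{2}$$
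If $U$ contains a point but not some point vertically above it, then $U$ must be a half-ball.

**Lemma 3.1.** *Let $S\subseteq Z$ be finite labeled sets, both containing both labels, and let $0\le\beta<\gamma$. Suppose that one classifier has margin at least $\gamma$ on $Z$. Suppose that another has margin at least $\gamma$ on $S$ and at most $\beta$ on $Z$. Then some classifier has margin at least $\gamma$ on $S$ and exactly $\beta$ on $Z$.*

*Proof.* Classifiers are the sets $\{f\ge0\}$, where $f(x)=\alpha+\langle w,y\rangle+\kappa|x|^2$ takes both signs. Margin at least $\gamma$ on $S$ means that $\ell f>0$ on the open ball of radius $\gamma$ about each point of $S$. This property holds along the segment between the two given functions. The margin on $Z$ varies continuously along that segment, so it takes the value $\beta$. ∎

## 4 Federated Classification with a Margin: Problem Formulations and Solutions

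1. **Data Model.** There are $L\ge2$ clients. Each holds a finite labeled subset of a public ball with center $o$ and radius $R$. As in Prakash et al. (2024), each holds both classes. Some classifier has margin at least $\gamma$ on the union, and $\gamma$ is public. After one simultaneous round, the server must output a classifier with positive margin on the union, with probability at least $2/3$. Any randomness independent of the data is allowed.

2. **Label Switching.** In the switched version, each client may have exchanged its two labels. The server must output a hyperplane that strictly separates the two classes of every client. If the data admit several such splits, any of them is accepted. Labels that have not been exchanged are called *aligned*.

3. **Costs.** We consider three worst-case costs per client.

   **Definition 1. (Protocols)** In a *point protocol*, each client sends a subset of its labeled data, and the cost is the size of that subset. In a *bit protocol*, the message is arbitrary, and the cost is its length. In a *sum protocol*, each client computes an element of a finite abelian group $G$, and the server receives only the sum. The cost is $\log_2|G|$.

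   Sum protocols model secure aggregation by masks that cancel (Bonawitz et al., 2017). The transmission scheme of Prakash et al. (2024) is one example.

4. **Classification at the Client Level.** A client that holds both classes can choose coordinates in which a negative point lies directly above a positive one. Every consistent classifier is then a half-ball, so only the part of the positive class that can touch an enclosing hemisphere matters. We thin out this part, and then do the same for the negative class.

   **Definition 2. (Margin summary)** A subset $S\subseteq Z$ is a *$(\gamma,\epsilon)$-summary* of $Z$ if every classifier with margin at least $\gamma$ on $S$ has margin greater than $\gamma-\epsilon$ on $Z$.

5. **Classification at the Server.** The server chooses any hyperplane that has margin at least $\gamma$ on each summary, with a separate orientation for each client if labels may be switched. The true hyperplane qualifies. Whichever one is chosen has margin greater than $\gamma-\epsilon$ on every client's data.

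## 5 Detailed Explanations and Main Results

For $0<h_-\le h_+$, put
$$Q_\eta(h_-,h_+)=(\eta h_-)^{-\frac{d-2}{2}}+\eta^{-\frac{d-1}{2}}\Big(\int_{h_-}^{h_+}t^{2-d}\,dt\Big)^{1/2},\qquad K_d(R,\gamma)=Q_\gamma(e^{-R},1).$$
For $R\ge1$ and $\gamma\le1$, this gives
$$K_d(R,\gamma)\asymp\begin{cases}\gamma^{-1/2},&d=2,\\ (e^R/\gamma)^{1/2}+\sqrt R/\gamma,&d=3,\\ (e^R/\gamma)^{(d-2)/2}+e^{(d-3)R/2}\gamma^{-(d-1)/2},&d\ge4.\end{cases}$$
The lower bounds require $\gamma\le\gamma_0$. We take $\gamma_0=2^{-15}$ and have not tried to optimize it.

### 5.1 Margin Summaries

**Algorithm 1 (Descending scan).** The input is a labeled set $Z$ and parameters $0<\epsilon\le\gamma\le1$.

1. Pick a positive point $a$ and a negative point $b$. Choose coordinates with $b$ vertically above $a$.
2. Visit the positive points in order of nonincreasing height. Keep $x$ if some classifier, called its *witness*, satisfies both of the following.
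   - Its margin on the positive class is exactly $\gamma-\epsilon$ and is attained at $x$.
   - Its margin is at least $\gamma$ on $a$, $b$ and the positive points kept so far.
3. Repeat with the roles of the classes exchanged, so that $a$ is above $b$.
4. Return $a$, $b$ and all kept points.

**Theorem 5.1.** *Let $R\ge1$ and $0<\epsilon\le\gamma\le1$. Let $Z$ be a finite set with both labels that lies in a ball of radius $R$ and is separable with margin $\gamma$. Algorithm 1 returns a $(\gamma,\epsilon)$-summary with $O(K_d(R,\epsilon))$ points. For $d=2$ and $\epsilon=\gamma$, it has at most $8+8/\sqrt\gamma$ points.*

The proof is in Appendix A.

### 5.2 Summary Complexity

**Theorem 5.2.** *Let $R\ge3$, $\gamma\le\gamma_0$ and $L\ge2$. For the problem of Section 4, with aligned or switched labels, the optimal cost of a point protocol is $\Theta(K_d(R,\gamma))$. The optimal cost of a bit protocol is $\Omega(K_d(R,\gamma))$ and $O(K_d(R,\gamma)\log(e^R/\gamma))$.*

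The lower bounds are proved in Appendix C. The point protocol sends $(\gamma,\gamma)$-summaries.

For the bit protocol, fix a $\gamma/4$-net of the ball with $B\lesssim e^{(d-1)R}\gamma^{-d}$ points. Each client rounds a $(\gamma/2,\gamma/2)$-summary to this net. The server finds a hyperplane with margin at least $3\gamma/4$ on each rounded summary, as the true hyperplane has. Its margin is at least $\gamma/2$ on the unrounded summaries, and hence positive on the data.

### 5.3 Convex Hull Complexity

**Proposition 5.3.** *Let $R\ge3$, $\gamma\le\gamma_0$ and $E=e^{(d-1)R}\gamma^{-(d-1)/2}$.*

*(a) A ball of radius $R$ contains a two-class set, separable with margin $1$, whose positive class has $\Omega(E)$ extreme points. They remain distinct extreme points after any quantization that moves points by at most $\gamma$.*

*(b) If clients may hold only one class, every bit protocol costs $\Omega(E)$.*

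The proof is in Appendix E. By (a), sending hulls loses a factor $\Omega(e^R)$ in the disc in the worst case, for every quantizer of precision $\gamma$. By (b), avoiding this loss requires the two-class assumption.

### 5.4 Secure Transmission

Define
$$M_d(R,\gamma,L)=\max_{e^{-R}\le t\le1}\ \min\Big\{L,\frac1{\gamma t}\Big\}\,(\gamma t)^{-\frac{d-2}2}\Big(1+\sqrt{t/\gamma}\Big).\tag{3}$$

**Theorem 5.4.** *Let $R\ge3$, $\gamma\le\gamma_0$ and $L\ge2$, and consider the problem of Section 4.*

*(a) Even with aligned labels, every sum protocol costs $\Omega(M_d)$, and also $\Omega(\min\{L,1/\gamma\}K_d)$.*

*(b) With aligned labels, some sum protocol costs $O(M_d\log^5(Le^R/\gamma))$.*

*(c) With aligned or switched labels, some deterministic sum protocol costs $O(LK_d\log(e^R/\gamma))$.*

Parts (a) and (b) are proved in Appendices C and D. For (c), use a vector with $L$ slots. Each client writes its rounded summary in its own slot and zeros elsewhere. Assigning slots by the secret ordering of Prakash et al. (2024) hides the origin of each summary, as in their scheme.

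**Communication Complexity.** Put $L_*=\min\{L,e^R/\gamma\}$. For $d\ge3$, the maximum in (3) is attained at $t=e^{-R}$, so
$$M_d=L_*\,(e^R/\gamma)^{\frac{d-2}2}\big(1+(\gamma e^R)^{-1/2}\big).$$
For $d=2$, it is attained at the admissible $t$ closest to $1/(\gamma L)$, so
$$M_2\asymp\begin{cases}L_*/\sqrt\gamma,&L_*\le\gamma^{-1},\\ \sqrt{L_*}/\gamma,&\gamma^{-1}\le L_*\le\gamma^{-2},\\ L_*,&L_*\ge\gamma^{-2}.\end{cases}$$

## 6 Conclusion

For separable data held by two-class clients, convex hulls can be exponentially larger than necessary. In the Poincaré disc, the number of revealed points need not depend on the radius at all. The factor $L$ in secure aggregation is unavoidable for few clients and can be reduced for many.

Our bounds in bits have logarithmic gaps, which include powers of $R$. The protocol for many clients requires aligned labels, and we do not know whether switching raises its cost. Counting revealed points also gives no differential privacy guarantee.

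## A Proof of Theorem 5.1

A *flag* is a half-ball together with a point of its bounding hemisphere. For flags $(U_i,p_i)$ with centers $c_i$, radii $\rho_i$ and points $p_i=(y_i,h_i)$, put
$$P_{ij}=\rho_i^2-|p_j-c_i|^2=2\langle y_i-c_i,y_i-y_j\rangle-|y_i-y_j|^2+h_i^2-h_j^2.\tag{4}$$
Call a finite family of flags *$\eta$-separated* if all $P_{ij}\ge0$ and
$$P_{ij}/\rho_i+P_{ji}/\rho_j\ge\eta\max\{h_i,h_j\}\qquad(i\ne j).\tag{5}$$

**Lemma A.1.** *Let $R\ge1$ and $\eta\le1$. An $\eta$-separated family whose points lie in a hyperbolic ball of radius $R$ has $O(K_d(R,\eta))$ members.*

*Proof.* Translate and dilate so that the smallest $U_i$ is the unit half-ball. This preserves (5), and now $|p_i|\le1\le\rho_i$ for every $i$.

Divide the flags into $2d-1$ types, according to the index and sign of a coordinate of $p_i-c_i$ of largest absolute value. That absolute value $\lambda_i$ lies in $[\rho_i/\sqrt d,\rho_i]$. We count each type separately.

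*Vertical type.* Here $h_i=\lambda_i\ge1/\sqrt d$ and $n_i:=y_i-c_i\in[-1,1]^{d-1}$. By (4) and (5),
$$\eta/\sqrt d\le P_{ij}+P_{ji}=2\langle n_i-n_j,y_i-y_j\rangle-2|y_i-y_j|^2\le\tfrac12|n_i-n_j|^2.\tag{6}$$
There are therefore $O(\eta^{-(d-1)/2})$ such flags, which is $O(K_d(R,\eta))$.

*Horizontal types.* After permuting and reflecting coordinates, write $y_i=(u_i,v_i)$ with $u_i\in\mathbb R^{d-2}$. Then $y_i-c_i=\lambda_i(g_i,1)$ with $g_i\in[-1,1]^{d-2}$. Put $\kappa_i=1/\lambda_i$, so that $1/\rho_i\le\kappa_i\le\sqrt d$.

In $\kappa_iP_{ij}+\kappa_jP_{ji}$, the terms linear in $v_i-v_j$ cancel, and the terms in $|y_i-y_j|^2$ are nonpositive. Hence
$$\eta\max\{h_i,h_j\}\le2\langle g_i-g_j,u_i-u_j\rangle+(\kappa_i-\kappa_j)(h_i^2-h_j^2).\tag{7}$$

**Claim.** Consider flags of this type whose $u_i$ lie in a Euclidean ball of radius $\phi$ and whose heights lie in $[h_-,h_+]$, where $h_+\le2\phi$. Their number is $O(\phi^{(d-2)/2}Q_\eta(h_-,h_+))$.

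Let $u_0$ be the center of that ball. Put
$$w_i=(u_i-u_0)/\sqrt\phi+\sqrt\phi\,g_i,$$
and let $D_i\subset\mathbb R^{d-2}$ be the ball of radius $\frac12\sqrt{\eta h_i}$ about $w_i$. All the $D_i$ lie in one ball of radius $O(\sqrt\phi)$. For $d=2$, we regard $\mathbb R^0$ as a point of measure one.

If $D_i$ meets $D_j$, then
$$2\langle g_i-g_j,u_i-u_j\rangle\le\tfrac12|w_i-w_j|^2\le\tfrac\eta2\max\{h_i,h_j\}.$$
By (7), it follows that $(\kappa_i-\kappa_j)(h_i-h_j)\ge\eta/4$.

Fix $w\in\mathbb R^{d-2}$ and number the flags with $w\in D_i$ by increasing height. Their $\kappa_i$ also increase, with total increase at most $\sqrt d$. The last inequality and Cauchy–Schwarz give
$$\sum_{i\ge2}h_i^{-\frac{d-2}2}\le\frac2{\sqrt\eta}\sum_{i\ge2}\sqrt{(\kappa_i-\kappa_{i-1})\,h_i^{2-d}(h_i-h_{i-1})}\le\frac{2d^{1/4}}{\sqrt\eta}\Big(\int_{h_-}^{h_+}t^{2-d}dt\Big)^{1/2}.$$
Adding the first flag, we obtain
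$$\sum_{i:\,w\in D_i}\frac1{\operatorname{vol}D_i}\lesssim Q_\eta(h_-,h_+).$$
Integrating over $w$ proves the claim.

For $d=2$, the claim with $\phi=h_+=1$ gives $O(\eta^{-1/2})$ for every $h_-$, which finishes the proof. For $d\ge3$, the same choice bounds the number of flags of height at least $e^{-R}$ by $O(K_d(R,\eta))$.

It remains to count the lower flags when $d\ge3$. Let $(y_0,H)$ be the center of the hyperbolic ball. By (1), its points satisfy
$$He^{-R}\le h\le He^R,\qquad|y-y_0|^2\le2hHe^R.$$
Cover their heights by bands $[t,4t)$, where $t=4^kHe^{-R}$, $k\ge0$ and $2^k\le e^R$. Only bands with $t<e^{-R}$ are needed. In band $k$, the claim applies with $\phi=3t\,2^{-k}e^R\ge3t$. The band therefore contains
$$O\Big((2^{-k}e^R/\eta)^{\frac{d-2}2}\big(1+\sqrt{t/\eta}\big)\Big)$$
flags. Since $t<e^{-R}$ and $d\ge3$, the sum over $k$ is
$$O\big((e^R/\eta)^{\frac{d-2}2}+e^{\frac{(d-3)R}2}\eta^{-\frac{d-1}2}\big)=O(K_d(R,\eta)).\qquad∎$$

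We now prove the theorem.

*Correctness.* Let $S$ be the output. Suppose some classifier has margin at least $\gamma$ on $S$ and at most $\gamma-\epsilon$ on $Z$. By Lemma 3.1, we may assume that its margin on $Z$ is exactly $\gamma-\epsilon$. A point $x$ attaining this margin is not in $S$. However, the classifier was a witness for $x$ when $x$ was visited, so $x$ was kept. This is a contradiction.

*Size.* Let $x_1,x_2,\ldots$ be the kept positive points, in order. Their witnesses $U_i$ contain $a$ but not $b$, so they are half-balls. Let $p_i$ be the point of $\partial U_i$ nearest to $x_i$. It is at distance $\gamma-\epsilon\le1$ from $x_i$.

Since $s_{U_i}$ is $1$-Lipschitz, we have $s_{U_i}(p_j)\ge0$ for all $j$, and $s_{U_i}(p_j)\ge\epsilon$ for $j<i$. For $j<i$, the order of the scan also gives $h_j\ge e^{-2}h_i$. By (2),
$$P_{ij}/\rho_i\ge2\epsilon h_j\ge\tfrac\epsilon4\max\{h_i,h_j\}.$$
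Lemma A.1 bounds the number of kept positive points by $O(K_d(R+1,\epsilon/4))=O(K_d(R,\epsilon))$. The same argument applies to the negative class.

*The constant in the disc.* If $\epsilon=\gamma$, then $p_i=x_i$, and (5) holds with $\eta=2\gamma$. For $d=2$, inequality (6) gives $|n_i-n_j|^2\ge2\sqrt2\gamma$. Inequality (7) gives $(\kappa_i-\kappa_j)(h_i-h_j)\ge\gamma$, where $0<\kappa_i\le\sqrt2$ and $0<h_i\le1$.

Each of the three types thus has at most $1+2^{1/4}\gamma^{-1/2}$ members, by packing in the first case and Cauchy–Schwarz in the others. Hence $|S|\le2+6(1+2^{1/4}\gamma^{-1/2})\le8+8/\sqrt\gamma$. ∎

## B Construction of Hard Instances

Put $\Gamma=64\sinh\gamma$, so that $\Gamma\le1/256$.

**Lemma B.1.** *Let $0<2h_-\le h_+\le1$. If $d=2$, assume also that $h_+\ge256\Gamma$. There is a set $X$ consisting of $m\gtrsim Q_\Gamma(h_-,h_+)$ disjoint pairs $\{x,x'\}$, with a test point $z$ for each pair and a center $c_x$ for each $x\in X$. All points and test points satisfy $|y|\le1$ and $h_-\le h\le h_+$. Writing*
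$$\Delta_x(p)=|x-c_x|^2-|p-c_x|^2,\qquad\sigma_x=\Delta_x(x'),$$
*the following hold for every $x\in X$.*

1. *Every half-ball that contains $x$ and $x'$ contains $z$, and $\Delta_x(z)\le\frac34\sigma_x$.*
2. *$\Gamma h(z)\le\sigma_x\le\Gamma h_+$, and $\Delta_x(p)\ge\max\{\sigma_x,\Gamma h(p)\}$ for $p\in X\setminus\{x\}$.*
3. *$\Delta_x(0)\ge1$ and $|x-c_x|<4$.*

*Proof for $d=2$.* Put $t=h_+$. For $s\in[1/16,1/8]$, define $x(s)$ by
$$y=1-t^2s,\qquad|x|^2=1+t^2(4s-s^2).$$
Its squared height is $t^2(6s-s^2-t^2s^2)$, which lies in $[t^2/4,3t^2/4]$. With $c_{x(s)}=s-2$, expansion gives
$$\Delta_{x(s)}(x(s'))=t^2(s-s')^2.$$

Take values of $s$ spaced by $\sqrt{\Gamma/t}\le1/16$, and pair consecutive ones. This gives $m\gtrsim1+\sqrt{t/\Gamma}$ pairs, with $\sigma_x=\Gamma t$.

Define $z$ by averaging the quantities $y$ and $|x|^2$ over the pair. Its squared height is the average squared height plus $\frac14|y-y'|^2$, so $h(z)\in[t/2,t]$. Every function $|p-c|^2$ is affine in $(y(p),|p|^2)$, which proves property 1. Properties 2 and 3 follow from the displayed formulas and $c_x\in[-2,-1]$.

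*Proof for $d\ge3$.* We place the points on horizontal spheres. We first choose their heights, then their radii, and then the points.

*Heights.* Let $I=\int_{h_-}^{h_+}t^{2-d}dt$ and $h_0=h_-$. Define $h_{l+1}>h_l$ by
$$(h_{l+1}-h_l)J_l=6\Gamma I,\qquad J_l=\int_{h_l}^{h_{l+1}}t^{2-d}dt.$$
The steps are bounded below, so there is a last index $n$ with $h_n\le h_+$. From $J_l\le(h_{l+1}-h_l)h_l^{2-d}$ we get $h_l^{-(d-2)/2}\ge J_l/\sqrt{6\Gamma I}$. Since $\sum_{l\le n}J_l\ge I$,
$$\sum_{l\le n}h_l^{-\frac{d-2}2}\ge\max\Big\{h_-^{-\frac{d-2}2},\sqrt{I/(6\Gamma)}\Big\}.\tag{8}$$

*Radii.* For $l\le n$, put $b_l=2-I^{-1}\int_{h_-}^{h_l}t^{2-d}dt\in[1,2]$. For $l<n$, we then have $(b_l-b_{l+1})(h_{l+1}-h_l)=6\Gamma$. Put $\mu_l=(b_l+b_{l+1})/2$, $r_0=1$ and
$$r_{l+1}=\sqrt{(r_l+\mu_l)^2+h_l^2-h_{l+1}^2}-\mu_l.$$
If $r_l\in[1/2,1]$, the square root lies in $[1,3]$. Consequently
$$\tfrac16(h_{l+1}^2-h_l^2)\le r_l-r_{l+1}\le\tfrac12(h_{l+1}^2-h_l^2).\tag{9}$$
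By induction, $1/2\le1-h_l^2/2\le r_l\le1$ for all $l\le n$.

Let $F_b(k)=(r_k+b)^2+h_k^2$. By construction,
$$F_b(j)-F_b(j+1)=2(b-\mu_j)(r_j-r_{j+1}).$$
Telescope $F_{b_l}(l)-F_{b_l}(k)$ between $l$ and $k$. Every term is nonnegative, because the $b_j$ decrease. With $q=\max\{k,l\}$, inequality (9) shows that the term between $q-1$ and $q$ is at least $(b_{q-1}-b_q)(h_q-h_{q-1})h_q/6$. Thus
$$F_{b_l}(l)-F_{b_l}(k)\ge\Gamma\max\{h_k,h_l\}\qquad(k\ne l).\tag{10}$$

*Points.* Put $\tau_l=\sqrt{\Gamma h_l/(b_lr_l)}\le\sqrt{2\Gamma}$. Choose $\Omega(\tau_l^{-(d-2)})$ unit vectors in $\mathbb R^{d-1}$ at mutual distance at least $3\tau_l$. Give each a partner unit vector at distance $\tau_l$. For every resulting vector $\theta$, include the point $x=(r_l\theta,h_l)$, with $c_x=-b_l\theta$. By (8), the number of pairs is as claimed.

For $p=(r_k\theta',h_k)$,
$$\Delta_x(p)=F_{b_l}(l)-F_{b_l}(k)+b_lr_k|\theta-\theta'|^2.$$
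In particular, $\sigma_x=\Gamma h_l$. Let $z$ be the Euclidean midpoint of the pair. Property 2 follows from (10) and the spacing of the unit vectors.

Half-balls are convex in the Euclidean sense, and $|x-x'|^2=r_l^2\tau_l^2\le\sigma_x$. Therefore $\Delta_x(z)=\frac12\sigma_x+\frac14|x-x'|^2\le\frac34\sigma_x$, which proves property 1. Finally, $\Delta_x(0)\ge2b_lr_l\ge1$ and $|x-c_x|^2\le10$. ∎

**Lemma B.2.** *Let $U_x$ be the half-ball with center $c_x$ and squared radius $|x-c_x|^2-\frac78\sigma_x$. It has margin at least $\gamma$ on the following points.*

- *Positive: $X\setminus\{x\}$, the sets $\lambda X$ with $0<\lambda\le1-\Gamma h_+$, and the points $(0,h)$ with $h\le1/2$.*
- *Negative: the test point $z$ of $x$, and the points $(0,h)$ with $h\ge8$.*

*Proof.* Each listed positive point $p$ satisfies $\Delta_x(p)\ge\max\{\sigma_x,\Gamma h(p)\}$. For $X\setminus\{x\}$, this is property 2. For $p=\lambda q$ with $q\in X$, concavity gives
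$$\Delta_x(p)\ge\lambda\Delta_x(q)+(1-\lambda)\Delta_x(0)\ge\Gamma h_+.$$
For $p=(0,h)$, we have $\Delta_x(p)\ge3/4$.

The radius $\rho$ is less than $4$, and $\rho^2-|p-c_x|^2=\Delta_x(p)-\frac78\sigma_x\ge\Gamma h(p)/8$. By (2), $\sinh s_{U_x}(p)\ge\Gamma/64=\sinh\gamma$.

The bound $|z-c_x|^2-\rho^2\ge\sigma_x/8\ge\Gamma h(z)/8$ handles $z$ in the same way. A point of height at least $8$ is at distance at least $\ln2$ from $U_x$. ∎

## C Proof of the Lower Bounds

Take $o=(0,1)$. By (1), the ball of radius $R\ge3$ contains all points with $|y|\le1$ and $3e^{-R}\le h\le1$. It also contains the *anchors* $a=(0,1/4)$ and $b=(0,8)$. Every client will hold $a$ as a positive point and $b$ as a negative one. Every correct output is therefore a half-ball.

Let $\omega$ denote all the randomness of the protocol. We use a consequence of Fano's inequality. If $T$ is uniform on $\{0,1\}^m$ and each of its bits can be guessed from $W$ with probability at least $2/3$, then $I(T;W)\ge0.08m$.

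### C.1 Nested Layers

Take $X$ from Lemma B.1, with $h_-\ge6e^{-R}$. Put
$$n=\min\{L-1,\lfloor1/(2\Gamma h_+)\rfloor\},\qquad\lambda_j=(1-\Gamma h_+)^{j-1}\in[1/2,1]\quad(1\le j\le n).$$
Client $j\le n$ receives an independent uniform string $T_j\in\{0,1\}^m$. This string selects one point from each pair of $\lambda_jX$, and the client holds the selected points with positive labels. Let $\Sigma$ be the sum of the group elements of these $n$ clients.

To recover bit $i$ of $T_j$, consider the following instance.

- Clients $j,\ldots,n$ keep their data.
- Client $L$ holds the anchors and the negative point $\lambda_jz$, where $z$ is the test point of pair $i$.
- All other clients hold only the anchors.

The sum for this instance can be computed from $\Sigma$, $T_{<j}$ and $\omega$.

Let $\lambda_jx$ be the member of pair $i$ that client $j$ lacks. By Lemma B.2, the classifier $\lambda_jU_x$ has margin at least $\gamma$, so the instance is valid for either value of the bit. A correct output contains $\lambda_jx'$ and excludes $\lambda_jz$. By property 1, it also excludes $\lambda_jx$, so it reveals the bit. The chain rule now gives
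$$\log_2|G|\ge\sum_{j\le n}I(T_j;\Sigma\mid T_{<j},\omega)\ge0.08\,nm\gtrsim\min\Big\{L,\frac1{\gamma h_+}\Big\}Q_\gamma(h_-,h_+).\tag{11}$$

*Lower bounds in Theorem 5.2.* Take $h_-=6e^{-R}$ and $h_+=1$, so that $m\gtrsim K_d(R,\gamma)$. Use only one layer, and replace $\Sigma$ by the message of client 1. The same argument shows that this message has entropy at least $0.08m$.

In a point protocol of cost $k$, the message takes at most $\sum_{i\le k}\binom{2m+2}{i}$ values. This forces $k\gtrsim m$.

The bounds carry over to switched labels, because an aligned instance is also a switched instance and the anchors determine the orientation. ∎

*Proof of Theorem 5.4(a).* The same choice of $h_\pm$ in (11) gives $\Omega(\min\{L,1/\gamma\}K_d)$.

For $t\in[e^{-R},1]$, take $h_+=\max\{t,12e^{-R}\}$ and $h_-=h_+/2$. Then (11) gives the term of (3) belonging to $t$, up to a constant factor. The only case not covered by Lemma B.1 is $d=2$ with $h_+<256\Gamma$. In that case the term is $O(L_*)$, so the next argument completes the proof.

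### C.2 Thresholds in the Disc

We show that $\log_2|G|\gtrsim L_*$ for $d=2$. Put
$$t=6e^{-R},\qquad\alpha=t\sinh\gamma,\qquad n=\min\{\lfloor L/2\rfloor,\lfloor1/(4\alpha)\rfloor\}\asymp L_*.$$
For $1\le j\le n$, let $x_j=e^{-2j\alpha}(\sqrt{1-t^2},t)$. By (2), each semicircle about $0$ of radius $e^{-(2j\pm1)\alpha}$ is at distance at least $\gamma$ from all these points and from the anchors.

Let $A,N\in\{0,1\}^n$ be independent and uniform. Client $j$ holds $x_j$ as a positive point if $A_j=1$. Client $n+j$ holds it as a negative point if $N_j=1$. Let $\Sigma_A$ and $\Sigma_N$ be the sums over these two groups of clients.

From $W=(\Sigma_A,\Sigma_N,A_{<j},N_{>j},\omega)$, one can compute the sum for the instance in which the positive points of index below $j$ and the negative points of index above $j$ are deleted. When $A_j\ne N_j$, this instance is valid, and a correct output reveals $A_j$. That event has probability $1/2$, so $I(A_j,N_j;W)\ge0.04$.

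Given $\omega$, the pairs $(A,\Sigma_A)$ and $(N,\Sigma_N)$ are independent. Therefore
$$I(A_j;\Sigma_A\mid A_{<j},\omega)+I(N_j;\Sigma_N\mid N_{>j},\omega)\ge0.04.$$
Summing over $j$ gives $2\log_2|G|\ge0.04n$. ∎

## D Proof of Theorem 5.4(b)

In a *contest*, each client submits at most one entry. An entry consists of a score in $\{0,\ldots,V-1\}$ and a labeled point of the net from Section 5.2. The server must learn one entry of least score.

**Lemma D.1.** *A contest has a sum protocol with failure probability at most $\beta$ and cost $O(\min\{L,V\}\log L\,\log(LBV)\log(2/\beta))$.*

*Proof.* If $L\le V$, give each client a slot. Otherwise, keep two counters for each score and each $0\le i\le\lceil\log_2L\rceil$, with a modulus large enough to prevent overflow. A client with that score participates with probability $2^{-i}$. It adds $1$ to the first counter and the index of its labeled point to the second.

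Whenever the first counter equals $1$, the server reads an entry. If $k$ clients have the least score and $k\le2^i<2k$, this happens with probability at least $1/(2e)$. Repeat $O(\log(2/\beta))$ times. ∎

**Coordinates.** Fix an orthonormal basis at $o$. For each of the $2d$ signed basis vectors, take a half-space model with $o=(0,1)$ in which that vector points upward.

Every hyperplane $\partial U$ is a hemisphere of radius at most $\sqrt d$ in one of these models. To see this, put $f=\sinh s_U$. By (2), $|f(o)+\partial_hf(o)|=1/\rho$ for a hemisphere. The same expression vanishes for a vertical hyperplane. The gradient of $f$ at $o$ has length at least $1$, so one of the $2d$ choices makes the expression at least $1/\sqrt d$.

**The protocol.** Run one contest for each choice of the following parameters.

- One of the $2d$ models, and two labels $\ell_{\rm in}$ and $\ell$.
- Powers of two $\rho_0\in[e^{-R}/2,\sqrt d]$ and $t\in[e^{-R}/(2\sqrt d),1]$. Put $\delta=\gamma t/100$.
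- A translate $\Lambda$ of $10\rho_0\mathbb Z^{d-1}$, from a fixed list of $O(1)$ translates whose union is $\rho_0/4$-dense.
- A point $z'$ of a Euclidean $\sqrt\delta$-net of $\{z:|z|\in\{1/2,4\},\ 0\le h(z)\le10t\}$. This net has $O(\delta^{-(d-2)/2}(1+t/\sqrt\delta))$ points.

In this contest, a client takes one of its points with label $\ell_{\rm in}$ and finds the point $c_0\in\Lambda$ nearest to its horizontal coordinate. It changes coordinates by $x\mapsto(x-c_0)/\rho_0$. Among its points with label $\ell$ and new height in $[t,2t)$, it finds one that minimizes $|x-z'|^2$. If this minimum is below $40$, it submits the rounded point with score $\lfloor|x-z'|^2/\delta\rfloor$.

Two further contests, with constant scores, supply one point of each class. The server outputs a classifier with margin at least $3\gamma/4$ on the winning entries. The true classifier qualifies, because every entry is a rounded data point.

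**Cost.** There are $O(R^2)$ choices of $(\rho_0,t)$, and $V=O(1/(\gamma t))$. The total number of contests is polynomial in $e^R/\gamma$. By Lemma D.1 and a union bound, they all succeed with probability at least $2/3$, at total cost $O(M_d\log^5(Le^R/\gamma))$.

**Correctness.** Assume that all contests succeed. Let $Z$ be the union of the data, and let $S\subseteq Z$ consist of the winners before rounding. The output has margin at least $\gamma/2$ on $S$.

Suppose its margin on $Z$ is not positive. Lemma 3.1 then gives a classifier $U$ with margin at least $\gamma/2$ on $S$ and exactly $0$ on $Z$. Take $x^*\in Z\cap\partial U$, and let $\ell$ be its label.

Choose a model in which $\partial U$ is a hemisphere with center $c$ and radius $\rho\le\sqrt d$. Since it passes through $x^*$, we have $\rho\ge e^{-R}$. Let $\ell_{\rm in}$ be the label of its inner side. Choose $\rho_0$ with $\rho_0\le\rho<2\rho_0$, and choose $\Lambda$ with a point $c_0$ within $\rho_0/4$ of $c$.

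All points with label $\ell_{\rm in}$ lie within $9\rho_0/4$ of $c_0$, so every client selects this same $c_0$. In the common new coordinates, $|c|\le1/4$ and $1\le\rho<2$. Choose $t$ with $h(x^*)\in[t,2t)$.

Let $z=c+\lambda(x^*-c)$, where $\lambda>0$ is chosen as follows.

- If $\ell=\ell_{\rm in}$, require $|z|=4$. Then $\lambda\in[15/8,17/4]$.
- Otherwise, require $|z|=1/2$. Then $\lambda\in[1/8,3/4]$.

In both cases $h(z)\le10t$, so some net point $z'$ is within $\sqrt\delta$ of $z$. Also $|x^*-z'|^2\le(25/4)^2<40$. The corresponding contest therefore has a winner $x\in S$, with label $\ell$, height at least $t$, and $|x-z'|^2\le|x^*-z'|^2+\delta$. It follows that
$$(1-\lambda)\big(|x-c|^2-\rho^2\big)+\lambda|x-x^*|^2=|x-z|^2-|x^*-z|^2\le\delta+2\sqrt\delta\,|x-x^*|.$$

The first term on the left is nonnegative, because $U$ has margin $0$ on $Z$. By the inequality, that term is at most $\delta+\delta/\lambda\le9\delta$. Since $|1-\lambda|\ge1/4$, equation (2) gives
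$$|\sinh s_U(x)|\le\frac{36\delta}{2t}=0.18\gamma.$$
This contradicts the margin $\gamma/2$ on $S$. ∎

## E Proof of Proposition 5.3

Take $o=(0,e^R)$. By (1), the ball is $\{|y|^2\le(h-1)(e^{2R}-h)\}$. It contains all points with $|y|\le e^R/2$ and $2\le h\le3$. Put $\tau^2=40\sinh\gamma$ and
$$X=\{(y,2):y\in\tau\mathbb Z^{d-1},\ |y|\le e^R/2\}.$$
Then $|X|\asymp E$.

For $x\in X$, let $H_x$ be the hemisphere with center $y(x)$ and squared radius $4+3\tau^2/4$. By (2), it separates $x$ from $X\setminus\{x\}$ with margin greater than $\gamma$.

(a) The hyperplane $H_x$ still separates $x$ from the other points after each has moved by at most $\gamma$. Hence all points remain distinct and extreme. Label $X$ positive and add the negative point $(0,e^{2R})$. The half-ball of radius $e^{R+1}$ about $0$ has margin at least $1$.

(b) Choose $\Omega(E)$ disjoint pairs of lattice neighbors in $X$. For a pair $\{x,x'\}$, the point
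$$z=\Big(\frac{y+y'}2,\sqrt{4+\tau^2/4}\Big)$$
lies on the geodesic segment from $x$ to $x'$. By (2), it is inside both $H_x$ and $H_{x'}$, at distance greater than $\gamma$ from each.

Let client 1 hold one uniformly chosen member of each pair, independently and with a positive label. Let all other clients hold the negative point $z$ of one pair. This instance is separable with margin $\gamma$.

A correct output is geodesically convex, so it contains exactly the member of that pair which client 1 holds. Every bit of client 1 can therefore be guessed from its message and $\omega$ with probability at least $2/3$. The information bound from Appendix C shows that the message has $\Omega(E)$ bits. ∎
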